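\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{hyp}{Hypothesis (H)}
\numberwithin{equation}{section}
\def\bE{\mathbb{E}}\def\bR{\mathbb{R}}\def\bZ{\mathbb{Z}}\def\bT{\mathbb{T}}
\def\cB{\mathcal{B}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}\def\cO{\mathcal{O}}\def\cT{\mathcal{T}}

\begin{document}
\title{Computational minimax rates for learning spectral Barron functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral Barron functions of smoothness $s$ on $[0,1]^d$ can be learned from $n$ noisy samples at the minimax rate $n^{-\frac{d+2s}{2d+2s}}$, which beats $n^{-1/2}$ in every dimension. We determine how much of this rate survives when the estimator has to be computed. Let $D=d/s$. For an arbitrary design, we construct in time $\cO(n)$ a deep ReLU network with risk $\cO(n^{-c\log D/D})$. This exponent exceeds the classical nonparametric one by a factor of order $\log D$. We then prove that its order is optimal, provided that constant-factor approximation of the shortest lattice vector takes exponential quantum time in the worst case. More generally, under this hypothesis, the best exponent attainable in time $n^a$ for the uniform design has order $a\log D/D$ when $1\le a\le\sqrt D$. The curse of dimensionality therefore returns for estimators with limited running time, weakened by exactly one logarithm.
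\end{abstract}

\section{Introduction}

A regression function with $s$ derivatives in $d$ variables cannot be estimated faster than $n^{-2s/(2s+d)}$ \cite{stone}. Since the work of Barron \cite{barron93,barron94}, a standard explanation for the success of neural networks in high dimension has been that they escape this bound when smoothness is measured by an integral of the Fourier transform. The spectral Barron norm of order $s>0$ is
\[
\|f\|_{\cB^s(\bR^d)}=\int_{\bR^d}(1+|\xi|)^s|\cF f(\xi)|\,d\xi,\qquad \cF f(\xi)=\int_{\bR^d}f(x)e^{-2\pi i x\cdot\xi}\,dx .
\]
On $\Omega=[0,1]^d$ one takes the infimum over extensions, and $\cB^s_1(\Omega)$ denotes the real-valued functions of norm at most one.

The approximation rates of this class by cosine networks were found in \cite{siegel,msx}. Building on them, Ma and Yang \cite{mayang} showed that least squares over sparse deep ReLU networks converges at the rate $n^{-\frac{d+2s}{2d+2s}}$, and that this rate is minimax optimal, both up to logarithms. The number of point values and the number of bits needed for a given accuracy are studied in \cite{voigt,maoxu}. None of these results bounds the running time of a learner. In particular, the estimator of \cite{mayang} is a global minimizer of a nonconvex risk.

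The computational difficulty is governed by the ratio
\[
D:=d/s .
\]
The class contains about $\varepsilon^{-D/2}$ orthogonal cosines of squared norm $\varepsilon$. A method that inspects all of them and runs in time $n$ has a rate exponent of order $1/D$, no better than for H\"older functions. Is this loss unavoidable, or can an estimator of moderate cost approach the minimax rate?

Earlier hardness results do not answer this question. Some concern particular methods, such as conditional gradient steps \cite{bach} or gradient descent \cite{shamir}. The closest one, due to Song, Zadik and Bruna \cite{szb}, shows under a lattice assumption that a noisy cosine neuron cannot be learned in time polynomial in a growing dimension. In the setting of \cite{mayang}, the dimension is fixed, exhaustive search takes polynomial time, and the issue is the degree of the polynomial. Our contributions are as follows.

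\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item We give an algorithm that reaches risk $\varepsilon$ in time $\cO(\varepsilon^{-CD/\log D})$ for every design, and whose output can be taken to be a deep ReLU network (Theorem \ref{thm:linear}). No statistical query algorithm achieves this (Remark \ref{rem:sq}). For the uniform design we also trade samples for time (Theorem \ref{thm:tradeoff}).
\item We show that an estimator of any form that reaches risk $\varepsilon$ in time $\cO(\varepsilon^{-cD/\log D})$, for a single pair $(d,s)$, gives a quantum algorithm for a worst-case lattice problem in dimension $k$ with running time $2^{Cck}$ (Theorem \ref{thm:reduction}). If that problem is exponentially hard, the optimal rate exponent in time $n^a$ is thereby determined up to constant factors for $1\le a\le\sqrt D$ (Theorem \ref{thm:optimal}).
\end{enumerate}

Several ideas come from learning theory and cryptography. The algorithm adapts the collision method of Blum, Kalai and Wasserman \cite{bkw}, in the distribution-free form that Kalai, Mansour and Verbin \cite{kmv} developed for parities. Bleichenbacher used collisions to find one frequency in a cyclic group, see \cite{dhmp}. The reuse of samples in Theorem \ref{thm:tradeoff} follows Lyubashevsky \cite{lyu}. The lower bound builds on Regev's iterative reduction \cite{regev} and on the exchange of dimension for modulus \cite{blprs,ginx}. Lattice reductions running in exponential time are studied in \cite{beyond}, and a collision algorithm for average-case $k$-SUM was shown to be optimal under a lattice assumption in \cite{bsv}. Here the signal must be exponentially small in the lattice dimension, which is outside the usual range of learning with errors, and the labels must carry additive Gaussian noise. We give a direct reduction with both properties.

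Section \ref{sec:main} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. The letters $c,C$ denote positive \emph{absolute} constants, which may change from line to line. Constants hidden in $\lesssim$, $\asymp$ and $\cO$ may depend on $d$, $s$ and other fixed parameters, but not on the sample size, the accuracy, the design or the target. We write $e(t)=e^{2\pi it}$, $e_\omega(x)=e(\omega\cdot x)$, $\bT=\bR/\bZ$, and $\cT$ for truncation to $[-1,1]$.

\section{Main results}\label{sec:main}

We observe independent pairs
\[
Y_i=f_0(X_i)+\eta_i,\qquad X_i\sim\mu,\qquad i=1,\dots,n,
\]
where $f_0\in\cB^s_1(\Omega)$, the design $\mu$ is a probability measure on $\Omega$, and $\eta_i$ is independent of $X_i$ with mean zero and variance at most $\sigma^2$. The \emph{risk} of an estimator $\widehat f$ is
\[
\sup_{f_0\in\cB^s_1(\Omega)}\bE\|\widehat f-f_0\|_{L^2(\mu)}^2 .
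\]
In the \emph{Gaussian model}, $\mu$ is uniform and $\eta_i\sim\cN(0,\sigma^2)$ with $\sigma>0$. This is the model of the minimax lower bound in \cite[Theorem 2.5]{mayang}.

An estimator consists of a randomized algorithm, which reads binary digits of the data and outputs a string, and a deterministic algorithm, which computes $\widehat f(x)$ from this string and the digits of $x$. It has \emph{cost} $T$ if each run of either algorithm stops within $T$ steps. The form of $\widehat f$ is unrestricted. We count Turing machine steps; other standard models change exponents only by absolute factors. We take $s$ and $\sigma$ to be rational. Gaussian variables, uniform variables and elementary functions are treated as exact, since the at most $T$ digits that are read can be generated with negligible error in time $\cO(T^C)$.

Our first result improves on the classical exponent in linear time.

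\begin{theorem}\label{thm:linear}
Let $D\ge2$. There is an estimator of cost $\cO(n)$ whose risk, for every design $\mu$, is
\[
\cO\big(n^{-c\log D/D}\big).
\]
In time $\cO(n)$ one can also write down the weights of a deep ReLU network that satisfies the same bound.
\end{theorem}

The H\"older exponent $2s/(2s+d)$ is smaller than $2/D$, so the gain is a factor of order $\log D$. It comes from composition. The basic hypotheses consist of about $\log D$ successive quantization steps, and each step resolves its own share of the digits of an unknown frequency. For the uniform design, more time gives a better rate from the same data.

\begin{theorem}\label{thm:tradeoff}
Let $\mu$ be uniform and $1\le a\le D/2$. There is an estimator of cost $\cO(n^a)$ with risk
\[
\cO\big(n^{-c\frac aD\log\frac Da}\big).
\]
\end{theorem}

For the converse, let $\lambda_1(\Gamma)$ be the length of a shortest nonzero vector of a lattice $\Gamma\subset\bR^k$. In the problem $\mathrm{GapSVP}_A$ one is given a rational basis of $\Gamma$ and must distinguish $\lambda_1(\Gamma)\le1$ from $\lambda_1(\Gamma)>A$. The following reduction is unconditional.

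\begin{theorem}\label{thm:reduction}
There are absolute constants $c_1,C_1>0$ with the following property. Let $D\ge 2$ and $1\le\kappa\le c_1D/\log D$. Suppose that an estimator, given $\varepsilon$ and access to samples from the Gaussian model, attains risk $\varepsilon$ at cost $\cO(\varepsilon^{-\kappa})$. Then a bounded-error quantum algorithm solves $\mathrm{GapSVP}_{300D^2}$ in dimension $k$ in time
\[
2^{C_1\kappa\frac{\log D}{D}k}
\]
times a polynomial in the input length.
\end{theorem}

\begin{hyp}
There is $c_0>0$ such that, for every constant $A\ge1$, no bounded-error quantum algorithm solves $\mathrm{GapSVP}_A$ in time $2^{c_0k}$ times a polynomial in the input length.
\end{hyp}

This is a worst-case hypothesis. It follows from the exponential quantum hardness of GapSVP for any one polynomial approximation factor, a standard conjecture in lattice cryptography. See \cite{hhan} for recent exponential-time algorithms.

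Let $\beta(a)$ be the supremum of all $\beta$ for which some estimator of cost $\cO(n^a)$ has risk $\cO(n^{-\beta})$ in the Gaussian model.

\begin{theorem}\label{thm:optimal}
Assume \textnormal{(H)}. There is $C_0$, depending only on $c_0$, such that $\beta(a)\le C_0a\log D/D$ for all $a\ge1$ and all $d,s$ with $D\ge2$. Hence, for $D\ge4$ and $1\le a\le\sqrt D$,
\[
c\,\frac{as}{d}\log\frac ds\ \le\ \beta(a)\ \le\ C_0\,\frac{as}{d}\log\frac ds .
\]
An estimator of cost $\cO(n^a)$ that attains the minimax rate, even up to logarithms, must have $a\ge D/(2C_0\log D)$.
\end{theorem}

For Barron's original class, $s=1$, the minimax exponent exceeds $1/2$. Under (H), the best exponent in linear time, or in any fixed polynomial time, has order $\log d/d$. This applies to every architecture and every training method. The theorem also covers $d=1$ with small $s$.

Some hypothesis is needed here. If $\mathrm P=\mathrm{NP}$, a frequency of nearly maximal empirical correlation can be found in polynomial time of absolute degree, and Lemma \ref{lem:boost} below then gives $\beta(1)\ge c$. We do not determine the constants in Theorem \ref{thm:optimal}. When $a$ is close to $D$, our two bounds differ by the factor $\log D/\log(D/a)$, and we leave open whether the minimax rate requires $a$ of order $D$.

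\section{Convergence rates}\label{sec:upper}

We first reduce regression to finding a function that is slightly correlated with the labels. We then solve that problem for arbitrary designs, and with fewer samples for the uniform design.

\subsection{Boosting}

Fix a smooth function $\chi$ with compact support in $(-\frac12,\frac32)^d$ and $\chi=1$ on $\Omega$. Let $f$ be an extension of $f_0$ with norm at most $2$. As in \cite{siegel}, we expand $f\chi$ in a Fourier series, here of period $2$. This gives, on $\Omega$,
\begin{equation}\label{eq:series}
f_0=\sum_{\omega\in\frac12\bZ^d}c_\omega e_\omega,\qquad\sum_\omega(1+|\omega|)^s|c_\omega|\lesssim1 .
\end{equation}
Indeed, $c_\omega=2^{-d}(\cF f*\cF\chi)(\omega)$, the function $\cF\chi$ decays rapidly, and $1+|\omega|\le(1+|\xi|)(1+|\omega-\xi|)$. The same inequality, applied to the extension $\chi(x)\cos(2\pi\omega\cdot x)$, shows that
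\begin{equation}\label{eq:cos}
\|\cos(2\pi\omega\cdot x)\|_{\cB^s(\Omega)}\lesssim(1+|\omega|)^s .
\end{equation}
For $R\ge1$ put $\Xi_R=\{\omega\in\frac12\bZ^d:|\omega|\le R\}$.

\begin{definition}
Let $0<\zeta\le\delta\le1/2$. An \emph{$(R,\delta,\zeta)$-weak learner} for $\mu$ receives independent copies of an arbitrary pair $(X,Z)$ with $X\sim\mu$ and $Z\in[-1,1]$, and outputs $h:\Omega\to[-1,1]$. Whenever $|\bE[Ze_\omega(X)]|\ge\delta$ for some $\omega\in\Xi_R$, the output must satisfy $|\bE[Zh(X)]|\ge\zeta$ with probability at least $\zeta$.
\end{definition}

Part (a) of the next lemma is a standard energy decrement argument, see for instance \cite{ttv}.

\begin{lemma}\label{lem:boost}
Suppose that an $(R,\delta,\zeta)$-weak learner for $\mu$ uses $m\ge1$ samples and has cost $T$. Each of the following can be done with $\cO(m\zeta^{-C})$ samples at cost $\cO((T/\zeta)^C)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
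\item For any pair $(X,V)$ with $X\sim\mu$ and $V\in[-1,1]$, find $g:\Omega\to[-1,1]$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:accurate}
\max_{\omega\in\Xi_R}\big|\bE[(V-g(X))e_\omega(X)]\big|\le2\delta,\qquad\big|\bE[(V-g(X))g(X)]\big|\le2\delta .
\end{equation}
\item If $R\ge\varepsilon^{-2/s}$ and $\delta=\varepsilon^3$, estimate $f_0$ with risk $\cO(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start with $g=0$. In each round put $Z=(V-g(X))/2$ and run the weak learner $\lceil C\zeta^{-1}\log(1/\zeta)\rceil$ times on fresh samples. The candidates are its outputs and $g$ itself. Estimate $\bE[Zh(X)]$ to within $\zeta/4$ for every candidate $h$. If some estimate has modulus at least $3\zeta/4$, replace $g$ by $\cT(g\pm\zeta h)$, with the sign of that estimate. Otherwise stop.

If the estimates are accurate, an update has $\pm\bE[(V-g)h]\ge\zeta$. It then lowers $\bE(V-g)^2$ by at least $2\zeta^2-\zeta^2$, so there are at most $\zeta^{-2}$ updates. We impose this limit. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$: all estimates are accurate, and each round with $\max_{\Xi_R}|\bE[Ze_\omega]|\ge\delta$ has a candidate with $|\bE[Zh]|\ge\zeta$. The last round has no such candidate, which gives \eqref{eq:accurate}. The function $g$ is evaluated by performing the updates in order.

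(b) Apply (a) to $V=\cT(\varepsilon Y)$. Since $|\cT y-y|\le y^2$, we have $|\bE[V|X]-\varepsilon f_0(X)|\lesssim\varepsilon^2$. Let $E=\|\varepsilon f_0-g\|_{L^2(\mu)}$. If \eqref{eq:accurate} holds, then splitting \eqref{eq:series} at $|\omega|=R$ gives
\[
E^2=\bE[(V-g)(\varepsilon f_0-g)]+\cO(\varepsilon^2E)\lesssim\varepsilon(\delta+R^{-s})+\delta+\varepsilon^2E .
\]
Hence $E^2\lesssim\varepsilon^3$, and $\widehat f=\cT(g/\varepsilon)$ has squared error $\cO(\varepsilon)$ because $|f_0|\le1$. The failure event adds at most $4\delta$ to the risk.
\end{proof}

\subsection{Arbitrary designs}

The next lemma replaces the search through $R^d$ frequencies by $L$ tables of size $R^{d/L}$. The price is that the correlation is squared $L$ times. The frequency is never identified.

\begin{lemma}\label{lem:weak}
Fix an integer $L\ge1$ and let $\zeta=(\delta/4)^{2^L}/16$. There is an algorithm of cost $\cO((R^{d/L}/\zeta)^C)$ that is an $(R,\delta,\zeta)$-weak learner for every $\mu$.
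\end{lemma}

\begin{proof}
\textbf{Step 1.} The hypotheses. Let $B$ be the least power of two with $B^L\ge2\pi\sqrt d\,R$, and let $A=\lceil\log_2(1/\zeta)\rceil$. For any fixed dyadic $u\in[0,1)$, define coordinatewise
\[
Q(x)=2^{-\ell}\lfloor2^\ell x+u\rfloor\in\Omega .
\]
Here $\ell\lesssim\log(R/\delta)$ is so large that $2^\ell\ge B^L$ and $|e_\omega(Q(x))-e_\omega(x)|\le\delta/20$ for $|\omega|\le R$.

For $1\le j\le L$, a \emph{cell of level $j$} is a half-open cube of the grid $B^{-j}\bZ^d$ that meets $[-B^{1-j},B^{1-j}]^d$. Each level has at most $(2B+1)^d\lesssim R^{d/L}$ cells. A hypothesis is specified by a multi-index $\alpha$ with $|\alpha|_1\le A$ and, for each cell $I$, a point $t_I\in I\cap2^{-\ell}\bZ^d$ and a sign $\epsilon_I$. Given $x$, put $x^{(0)}=Q(x)$, let $I_j$ be the cell of level $j$ containing $x^{(j-1)}$, and set
\[
x^{(j)}=x^{(j-1)}-t_{I_j},\qquad h(x)=\epsilon_{I_1}\cdots\epsilon_{I_L}\,\big(B^Lx^{(L)}\big)^\alpha .
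\]
Since $|x^{(j)}|_\infty\le B^{-j}$, this is well defined and $|h|\le1$. The class $\cH$ of these functions satisfies $\log|\cH|\lesssim R^{d/L}\ell+\log A$.

\textbf{Step 2.} The algorithm. Draw $N=\lceil C\zeta^{-2}\log|\cH|\rceil$ samples $(X_i,Z_i)$, and replace $Z_i$ by a random sign $z_i^{(0)}$ with conditional mean $Z_i$. Put $x_i^{(0)}=Q(X_i)$. For $j=1,\dots,L$ and each cell $I$ of level $j$, choose an index $i(I)$ uniformly among those with $x_i^{(j-1)}\in I$. Set $t_I=x_{i(I)}^{(j-1)}$ and $\epsilon_I=z_{i(I)}^{(j-1)}$. Update every sample in $I$, including the chosen one, by
\[
x_i^{(j)}=x_i^{(j-1)}-t_I,\qquad z_i^{(j)}=\epsilon_Iz_i^{(j-1)} .
\]
For an empty cell use its lower corner and the sign $1$. Finally choose $\alpha$ to maximize the modulus of
\begin{equation}\label{eq:emp}
\frac1N\sum_iz_i^{(0)}h(X_i)=\frac1N\sum_iz_i^{(L)}\big(B^Lx_i^{(L)}\big)^\alpha .
\end{equation}
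There are at most $(A+1)^d\lesssim1/\zeta$ choices of $\alpha$, so the cost is as stated.

\textbf{Step 3.} The correlation. Suppose that $|\bE[Ze_\omega(X)]|\ge\delta$ with $|\omega|\le R$. Put
\[
y_i^{(j)}=z_i^{(j)}e_\omega(x_i^{(j)}),\qquad r_j=\frac1N\sum_iy_i^{(j)} .
\]
By Hoeffding's inequality, with probability at least $1/2$ we have $|r_0|\ge\delta/4$ and, for all $h\in\cH$, the left side of \eqref{eq:emp} is within $\zeta$ of $\bE[Zh(X)]$. Fix such a sample.

At level $j$, let $p_I$ be the fraction of indices in the cell $I$, and let $m_I$ be the average of $y_i^{(j-1)}$ over them. These indices satisfy $y_i^{(j)}=y_i^{(j-1)}\overline{y_{i(I)}^{(j-1)}}$. Conditionally on the earlier levels, therefore,
\[
\bE\,r_j=\sum_Ip_I|m_I|^2\ge\Big|\sum_Ip_Im_I\Big|^2=|r_{j-1}|^2 .
\]
Jensen's inequality gives $\bE|r_L|\ge|r_0|^{2^L}\ge16\zeta$. As $|r_L|\le1$, it follows that $|r_L|\ge8\zeta$ with probability at least $8\zeta$.

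Since $2\pi B^{-L}|\omega|_1\le1$, the expansion $e_\omega(x)=\sum_\alpha b_\alpha(B^Lx)^\alpha$ has $\sum_{|\alpha|_1=j}|b_\alpha|\le1/j!$. If $M$ is the maximal modulus of \eqref{eq:emp}, then $|r_L|\le3M+2^{1-A}\le3M+2\zeta$. So $|r_L|\ge8\zeta$ implies $M\ge2\zeta$, and hence $|\bE[Zh(X)]|\ge\zeta$. This happens with overall probability at least $4\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\varepsilon\le1/2$ be a power of two, and take
\[
R=\lceil\varepsilon^{-2/s}\rceil,\qquad\delta=\varepsilon^3,\qquad L=\lceil\tfrac12\log_2D\rceil .
\]
Lemmas \ref{lem:boost}(b) and \ref{lem:weak} give risk $\cO(\varepsilon)$ at cost
\[
T\lesssim\varepsilon^{-C(D/L+2^L)}\le\varepsilon^{-CD/\log D},
\]
where we used $2^L\le2\sqrt D\le2D/\log D$ and enlarged $C$.

To obtain a network, draw $u$ uniformly from $\{0,\varepsilon,\dots,1-\varepsilon\}$ and use it in every call of the weak learner. Then $\widehat f(x)$ depends only on the binary digits of $\lfloor2^\ell x+u\rfloor$. Its value, rounded to accuracy $\varepsilon$, is computed from them by a Boolean circuit that can be constructed in time $\cO(T^C)$. A ReLU network simulates the gates by $1-y$ and $(y+y'-1)_+$. If $y\in[0,2^{j+1})$, $j\ge0$, has fractional part at most $1-\varepsilon$, then its leading digit is
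\[
\mathbf 1\{y\ge2^j\}=\big((y-2^j)/\varepsilon+1\big)_+-\big((y-2^j)/\varepsilon\big)_+ .
\]
Subtracting $2^j$ times this digit and repeating extracts all digits of $\lfloor y\rfloor$. For each $x$, at most $d$ values of $u$ violate the condition on the fractional parts of $2^\ell x+u$. After a final layer $\cT y=(y+1)_+-(y-1)_+-1$, these exceptions add at most $4d\varepsilon$ to the risk.

The total time is $\cO(\varepsilon^{-CD/\log D})$. A suitable $\varepsilon\asymp n^{-\log D/(CD)}$ makes it at most $n$ for large $n$, and then at most $n$ samples are read.
\end{proof}

\subsection{The uniform design}

Here and in Section \ref{sec:lower} we need the following form of the Goldreich--Levin algorithm \cite{gl,mansour}.

\begin{lemma}\label{lem:gl}
Let $g:\bT^d\to[-1,1]$ have evaluation cost $T$, and let $R\ge1$ and $0<\tau<1$. At cost $\cO((T\log(2R)/\tau)^C)$ one can list at most $2\tau^{-2}$ integer vectors which, with probability at least $0.99$, include every $\xi\in\bZ^d$ with $|\xi|\le R$ and $|\int ge_\xi|\ge\tau$.
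\end{lemma}

\begin{proof}
For independent uniform $x\in\bT^d$ and $z\in2^{-j}\bZ^d/\bZ^d$,
\[
\bE[g(x+z)g(x)e(-\xi_0\cdot z)]=\sum_{\xi\equiv\xi_0\bmod2^j}\Big|\int ge_\xi\Big|^2 .
\]
So the weight of a residue class can be estimated to within $\tau^2/4$ by sampling. Starting with $j=0$, keep the classes whose estimate is at least $3\tau^2/4$, and split each into $2^d$ classes modulo $2^{j+1}$. If the estimates are accurate, no required vector is lost, and by Parseval's identity at most $2\tau^{-2}$ classes are kept at each level. Abort if there are more. Stop when $2^j>2R$ and output the shortest representatives.
\end{proof}

\begin{lemma}\label{lem:few}
Fix integers $L,\nu\ge1$. For the uniform design there is an $(R,\delta,\delta/2)$-weak learner that uses $\cO(R^{d/\nu}\delta^{-3})$ samples and has cost $\cO\big((R^{d/\nu+d/L}\delta^{-\nu2^L})^C\big)$.
\end{lemma}

\begin{proof}
Suppose that $|\bE[Ze_\omega(X)]|\ge\delta$ with $\omega\in\Xi_R$, and let $\xi=2\omega\in\bZ^d$. Draw $v\in\{0,1\}^d$ uniformly and put $X'=(X+v)/2$ and $Z'=Z\mathbf 1\{v=0\}$. Then $X'$ is uniform on $\bT^d$, and $|\bE[Z'e_\xi(X')]|\ge2\delta_1$ with $\delta_1=2^{-d-1}\delta$. Take $m$ copies $(X_i',Z_i')$. From them we can generate arbitrarily many conditionally independent copies of
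\[
U=X'_{i_1}+\dots+X'_{i_\nu}+G\ \bmod1,\qquad V=Z'_{i_1}\cdots Z'_{i_\nu}.
\]
Here the indices are independent and uniform, and $G$ is an independent Gaussian vector with $\bE e_{\xi'}(G)=e^{-\pi|\xi'|^2/(2R)^2}$.

Let $q$ be the density of $U$ given the data. For an integer vector $\xi'\neq0$, the variables $e_{\xi'}(X_i')$ are independent and uniform on the circle. Expanding the power gives $\bE|m^{-1}\sum_ie_{\xi'}(X'_i)|^{2\nu}\le\nu!\,m^{-\nu}$. By Parseval's identity,
\[
\bE\|q-1\|_{L^2}^2\le\nu!\,m^{-\nu}\sum_{\xi'\in\bZ^d}e^{-2\pi|\xi'|^2/(2R)^2}\lesssim m^{-\nu}R^d .
\]
Put $\delta_2=\delta_1^\nu/100$ and choose $m\asymp R^{d/\nu}\delta^{-2}$ with a large constant. With probability at least $0.9$ we then have both $\|q-1\|_{L^1}\le\delta_2$ and $|m^{-1}\sum_iZ_i'e_\xi(X_i')|\ge\delta_1$. For such data,
\[
|\bE[Ve_\xi(U)]|\ge e^{-\pi}\delta_1^\nu\ge4\delta_2 .
\]

Apply Lemmas \ref{lem:boost}(a) and \ref{lem:weak} to $(U,V)$ with parameters $2R$ and $\delta_2$. This needs no new data. With probability at least $0.99$, the output satisfies $|\bE[g(U)e_\xi(U)]|\ge2\delta_2$, and so $|\int ge_\xi|\ge\delta_2$. Lemma \ref{lem:gl} then gives a list of at most $2\delta_2^{-2}$ vectors that contains $\xi$.

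For each listed $\xi'$, estimate the correlations of $Z$ with $\cos(\pi\xi'\cdot X)$ and $\sin(\pi\xi'\cdot X)$ to within $\delta/20$. With $\cO(\delta^{-2}\log(1/\delta))$ fresh samples, all estimates are accurate with probability at least $0.99$. One correlation has modulus at least $\delta/\sqrt2$. The function with the largest estimate in modulus, evaluated to accuracy $\delta/10$, thus has correlation at least $\delta/\sqrt2-\delta/5\ge\delta/2$ in modulus. The success probability exceeds $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Put $t=D/a\ge2$, $\kappa=t/\log t$, $\nu=\lceil a\log t\rceil$ and $L=\lceil\frac12\log_2t\rceil$. Then
\[
\kappa\ge1,\qquad D/\nu\le\kappa,\qquad D/L\le Ca\kappa,\qquad\nu2^L\le Ca\sqrt t\log t\le Ca\kappa .
\]
With $R=\lceil\varepsilon^{-2/s}\rceil$ and $\delta=\varepsilon^3$, Lemmas \ref{lem:boost}(b) and \ref{lem:few} give risk $\cO(\varepsilon)$ from $\cO(\varepsilon^{-C\kappa})$ samples at cost $\cO(\varepsilon^{-Ca\kappa})$. Choose $\varepsilon\asymp n^{-1/(C\kappa)}$ so that at most $n$ samples are used.
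\end{proof}

\section{Optimality}\label{sec:lower}

We use a fast estimator to turn a decoder for a sublattice into a decoder for the whole lattice. Each application divides the decoding radius by a constant $\gamma$, whereas passing to a suitable sublattice multiplies the guaranteed minimum distance by $2\gamma$. A chain of $k$ sublattices therefore ends in one that is easy to decode.

\subsection{Lattice tools}

All lattices have full rank, and $\Gamma^*$ is the dual of $\Gamma$. Write $\rho(x)=e^{-\pi|x|^2}$ and $\rho(S)=\sum_{x\in S}\rho(x)$. Banaszczyk \cite[Lemma 1.5]{ban} proved that, for every lattice $\Lambda\subset\bR^m$ and every $y\in\bR^m$,
\[
\rho(\{x\in\Lambda+y:|x|>\sqrt m\})\le2\cdot4^{-m}\rho(\Lambda).
\]
In particular, if $\lambda_1(\Lambda)>\sqrt m$, then
\begin{equation}\label{eq:ban}
1-\rho(\Lambda)^{-1}\le2\cdot4^{-m},\qquad\rho(\{x\in\Lambda+y:|x|>\sqrt m\})\le4^{1-m}.
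\end{equation}

A \emph{$\Delta$-decoder} for $\Gamma\subset\bR^k$ is a Boolean circuit that returns the closest lattice point for every target within distance $\Delta$ of $\Gamma$, up to a prescribed bit length. Let $\cG(\Gamma,\Delta)$ be the distribution on $\Gamma^*$ with weights proportional to $\exp(-2\pi\Delta^2|w|^2/k)$.

\begin{lemma}[{Regev \cite[Lemma 3.14]{regev}}]\label{lem:regev}
Given a basis of $\Gamma$, a number $\Delta<\lambda_1(\Gamma)/2$ and oracle access to a $\Delta$-decoder, a polynomial-time quantum algorithm outputs a sample whose law is within $C2^{-ck}$ of $\cG(\Gamma,\Delta)$ in total variation.
\end{lemma}

The error bound is the one obtained in Regev's proof. This is the only quantum step of the reduction.

From now on, assume the hypothesis of Theorem \ref{thm:reduction} and let $k$ be large. Put
\[
\gamma=\lceil9D\rceil,\qquad J=\lceil2\kappa\rceil+1 .
\]
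Taking $c_1\le1/2$ ensures $J\le4\kappa\le3D$. Find, by random search, a prime $p$ between $(10\gamma)^{k/d}$ and $4(10\gamma)^{k/d}$. By \eqref{eq:cos} we can choose $\tau\asymp p^{-s}$ with $\tau\le p^{-s}\le e^{-k/D}$ such that
\[
\sigma\tau\cos(2\pi\omega\cdot x)\in\cB^s_1(\Omega)\qquad\text{for all }|\omega|\le p .
\]
Call a quantity \emph{moderate} if it is $\cO(\tau^{-CJ})$. Since $\tau\asymp(10\gamma)^{-k/D}$, a moderate quantity is
\begin{equation}\label{eq:moderate}
\cO\big(2^{C\kappa k\log D/D}\big).
\end{equation}
We take $c_1$ so small that $2^{-k}\le\tau^J$, and that the moderate total number of calls to Lemma \ref{lem:regev} below, multiplied by its error $C2^{-ck}$, tends to zero. We may assume that the input length is at most $e^{k/D}$. Otherwise an exact algorithm with running time $2^{Ck}$, such as \cite{adrs}, is already polynomial in the input length. Thus polynomial-time lattice operations have moderate cost.

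\subsection{Decoding by regression}

\begin{lemma}\label{lem:coset}
Let $\Gamma\subset\bR^k$ satisfy $\lambda_1(\Gamma)\ge3\Delta$, and let $\psi:\Gamma\to(\bZ/p\bZ)^d$ be a surjective homomorphism with kernel $\Gamma'$. Suppose that the target $t$ is within $\Delta/\gamma$ of a point $v\in\Gamma$, and that all inputs have moderate length. A classical algorithm of moderate cost, given independent samples from $\cG(\Gamma',\Delta)$, outputs $\psi(v)$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Rescale so that $\Delta=\sqrt{k/2}$. Then $\lambda_1(\Gamma)\ge2\sqrt k$, the vector $z=t-v$ has $|z|\le\sqrt k/\gamma$, and the samples $w$ have weights proportional to $\rho(w)$. Compute $u_1,\dots,u_d\in\Gamma$ whose images under $\psi$ are the unit vectors, and write $u_\xi=\sum_i\xi_iu_i$ for $\xi\in\bZ^d$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\bE\,e\big(w\cdot(y-u_\xi)\big)=\frac1{\rho(\Gamma')}\sum_{u\in\Gamma:\ \psi(u)\equiv\xi}\rho(y-u),\qquad y\in\bR^k .
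\end{equation}
In Steps 1--3 we assume that $\psi(v)$ has a representative $\omega\in\bZ^d$ with $|\omega|\le p/(2\gamma)$.

\textbf{Step 1.} A design point and a noisy phase. Let $h=2\sqrt k/p$, and let $G\in\bR^d$ be an independent Gaussian vector with $\bE e_\xi(G)=\rho(h\xi)$. From a sample $w$ compute
\[
X=(w\cdot u_1,\dots,w\cdot u_d)+G\ \bmod1,\qquad\theta=w\cdot t\ \bmod1 .
\]
Put $b=\rho(z)\rho(h\omega)$ and $b_0=e^{-2\pi k/\gamma^2}$, so that $b_0\le b\le1$. We claim that, for each integer $j$ with $|j|\le J$, the measure $S\mapsto\bE[e(j\theta)\mathbf 1\{X\in S\}]$ on $\bT^d$ has a density $m_j$ with
\begin{equation}\label{eq:harmonics}
\|m_j-b^{j^2}e_{j\omega}\|_\infty\le2^{-k}.
\end{equation}

By \eqref{eq:poisson}, its Fourier coefficient at $\xi$ is
\[
\frac1{\rho(\Gamma')}\sum_{u\in\Gamma:\ \psi(u)\equiv\xi}\rho(jt-u)\rho(h\xi).
\]
Consider the lattice $\Lambda=\{(u,h\xi):u\in\Gamma,\ \xi\in\bZ^d,\ \psi(u)\equiv\xi\}\subset\bR^{k+d}$. It has $\lambda_1(\Lambda)\ge2\sqrt k$, because $u=0$ forces $\xi\in p\bZ^d$. As $u$ and $\xi$ vary, the summands are the values of $\rho$ on $\Lambda-(jt,0)$. The pair $(u,\xi)=(jv,j\omega)$ gives the summand $b^{j^2}$, at a point of norm at most $\sqrt{2k}\,J/\gamma\le\sqrt k/2$. All other points have norm at least $\frac32\sqrt k>\sqrt{k+d}$. By \eqref{eq:ban} they contribute at most $4^{1-k}$ in total. Moreover $1\le\rho(\Gamma')\le\rho(\Lambda)$, so the normalization changes the main term by at most $2\cdot4^{-k}$. This proves \eqref{eq:harmonics}.

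\textbf{Step 2.} Gaussian labels. We convert $\theta$ into a label by rejection sampling from a signed kernel, a device also used in \cite{lbp}. Suppose that we know $b'\in[b_0,1]$ with $|b'-b|\le\tau^J$. Let $\varphi$ be the standard normal density and $H_r$ the Hermite polynomials, so that
\begin{equation}\label{eq:hermite}
\varphi(y-y_0)=\varphi(y)\sum_{r\ge0}\frac{y_0^r}{r!}H_r(y),\qquad\int|H_r|\varphi\le\sqrt{r!}\,.
\end{equation}
Define the real-valued functions
\[
P_r(\theta)=2^{-r}\sum_{l=0}^r\binom rl(b')^{-(r-2l)^2}e\big((r-2l)\theta\big),\qquad K(y,\theta)=\sum_{r=1}^J\frac{\tau^r}{r!}H_r(y)P_r(\theta).
\]
Draw $y\sim\cN(0,1)$ independently, and accept $(X,y)$ with probability $\frac12(1+\cT K(y,\theta))$. We show that the subprobability law of accepted pairs is within $\cO(\tau^J)$, in total variation, of the density
\begin{equation}\label{eq:target}
\tfrac12\,\varphi\big(y-\tau\cos(2\pi\omega\cdot x)\big).
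\end{equation}

We have $\log b_0^{-J}=2\pi Jk/\gamma^2\le k/(4D)$, so $b_0^{-J}\le\tau^{-1/2}$. Hence $(b')^{-j^2}\le\tau^{-r/2}$ for $|j|\le r\le J$, and $|K|\le\tau^{1/2}\sum_{r\le J}|H_r(y)|$. Removing the truncation therefore changes the measure by at most
\[
\bE\big[|K|\mathbf 1\{|K|>1\}\big]\le\bE|K|^{2J}\lesssim\tau^J .
\]
Without truncation, the signed measure has density
\[
\frac12\varphi(y)\sum_{r=0}^J\frac{\tau^r}{r!}H_r(y)\,2^{-r}\sum_{l=0}^r\binom rl(b')^{-(r-2l)^2}m_{r-2l}(x).
\]
By \eqref{eq:harmonics}, for $|j|\le r\le J$,
\[
\big\|(b')^{-j^2}m_j-e_{j\omega}\big\|_\infty\le\tau^{-r/2}\big(2^{-k}+J^2\tau^J\big).
\]
At a further error of $\cO(\tau^J)$ we may thus replace the inner binomial average by $\cos^r(2\pi\omega\cdot x)$. What remains is the expansion \eqref{eq:hermite} of \eqref{eq:target} up to degree $J$. Its tail has $L^1$ norm $\cO(\tau^J)$, which proves the assertion.

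So the acceptance probability is $\frac12+o(1)$, and an accepted pair $(X,\sigma y)$ is within $\cO(\tau^J)$ of one sample from the Gaussian model with
\[
f_0(x)=\sigma\tau\cos(2\pi\omega\cdot x).
\]

\textbf{Step 3.} Recovering the frequency. Run the estimator with $\varepsilon=\sigma^2\tau^2/1000$. Its cost is at most some $T\asymp\tau^{-2\kappa}$, so it reads at most $T$ samples. With probability $1-o(1)$, $3T$ trials of Step 2 supply them. Their joint law is within $\cO(T\tau^J)=o(1)$ of the model. By Markov's inequality, $\|\cT\widehat f-f_0\|_{L^2}\le\sigma\tau/10$ with probability at least $0.9-o(1)$. In that case $|\int(\cT\widehat f)e_\omega|\ge\sigma\tau/4$, and Lemma \ref{lem:gl} with $R=p$ lists $\omega$ with probability at least $0.99$.

\textbf{Step 4.} Removing the assumptions. Choose a grid of $\cO(1)$ vectors $\xi_0\in\{0,\dots,p-1\}^d$ such that every residue class modulo $p$ has a representative within $p/(2\gamma)$ of one of them. Run Steps 1--3 on $t-u_{\xi_0}$ for every such $\xi_0$ and every $b'$ in a $\tau^J$-net of $[b_0,1]$. Add $\xi_0$ to the vectors found. This gives a list of moderate size that contains a representative of $\psi(v)$ with probability at least $0.8$.

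Test each listed $\xi$ by estimating \eqref{eq:poisson} at $y=t$. If $\xi\equiv\psi(v)$, the value is at least $\rho(z)/2\ge b_0/2\ge\tau/2$. Otherwise every $u$ in the sum differs from $v$, so $|t-u|>\sqrt k$, and \eqref{eq:ban} bounds the value by $2^{-k}=o(\tau)$. A moderate number of fresh samples estimates all these values to within $\tau/8$ with probability at least $0.99$. Output the class with the largest estimate.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Let $\Gamma_0$ be the input lattice. In the first two steps suppose that $\lambda_1(\Gamma_0)>300D^2\ge3\gamma^2$.

\textbf{Step 1.} A chain of sublattices. We use random sparsification, as in \cite{khot}; towers of lattices also appear in \cite{adrs}. For $j=0,\dots,k-1$, choose a uniformly random homomorphism $\psi_j:\Gamma_j\to(\bZ/p\bZ)^d$ and put $\Gamma_{j+1}=\ker\psi_j$. Since $p^j\Gamma_0\subset\Gamma_j\subset\Gamma_0$, bases can be computed in polynomial time. Each $\psi_j$ fails to be onto with probability at most $p^{d-k}$.

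Let $\ell_j=3\gamma^2(2\gamma)^j$, and suppose that $\lambda_1(\Gamma_j)\ge\ell_j$. By comparing volumes, $\Gamma_j$ has at most $(4\gamma+1)^k$ nonzero vectors shorter than $\ell_{j+1}$. None lies in $p\Gamma_j$, since $p\ge2\gamma$. So each belongs to $\Gamma_{j+1}$ with probability $p^{-d}\le(10\gamma)^{-k}$, and $\lambda_1(\Gamma_{j+1})\ge\ell_{j+1}$ except with probability $2^{-k}$. With probability $1-o(1)$, all the maps are onto and $\lambda_1(\Gamma_j)\ge\ell_j$ for all $j$.

\textbf{Step 2.} Building decoders. Put $\Delta_j=\gamma^{j+1}$, so that $\ell_j=3\cdot2^j\Delta_{j+1}$. We construct a $\Delta_j$-decoder for $\Gamma_j$ by descending induction. Babai's polynomial-time algorithm \cite{babai} finds a lattice point within $2^{k/2}$ times the optimal distance from the target. As $(2^{k/2}+1)\Delta_k<\ell_k$, it is a $\Delta_k$-decoder for $\Gamma_k$.

Given the decoder for $\Gamma_{j+1}$, Lemma \ref{lem:regev} supplies samples from $\cG(\Gamma_{j+1},\Delta_{j+1})$. Since $\lambda_1(\Gamma_j)\ge3\Delta_{j+1}$, Lemma \ref{lem:coset} computes $\xi=\psi_j(v)$ from any target $t$ within $\Delta_j$ of a point $v\in\Gamma_j$. Then $t-u_\xi$ is within $\Delta_j\le\Delta_{j+1}$ of $v-u_\xi\in\Gamma_{j+1}$. A \emph{single} call to the previous decoder recovers $v$.

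It remains to make this procedure deterministic. Each target that is ever decoded comes from Lemma \ref{lem:regev} or from Step 3 below, with at most $k$ vectors $u_\xi$ subtracted. Its bit length is therefore bounded by a moderate number $N$, fixed in advance. Repeat the algorithm of Lemma \ref{lem:coset} $C(N+k)$ times and take the majority. With exact samples, a union bound shows that one draw of the samples and coins works for all admissible targets at once, except with probability $2^{-k}$. We hard-wire this draw.

Each level adds a moderate number of gates and uses a moderate number of samples. By the choice of $c_1$, the total error from Lemma \ref{lem:regev} is $o(1)$. With probability $1-o(1)$ we thus obtain a $\gamma$-decoder for $\Gamma_0$ in moderate time.

\textbf{Step 3.} Deciding the instance. We use the test of \cite{gg,peikert}. Run the construction with its time limit, and answer $\lambda_1\le1$ if it returns no circuit. Otherwise draw $z$ uniformly from the ball of radius $\gamma/2$. Round it down to a point $\widetilde z$ of a fine cubic grid containing $\Gamma_0$, so that $|\widetilde z|\le\gamma$. Let $t$ be the representative of $\widetilde z+\Gamma_0$ in the fundamental parallelepiped of the basis. The trial passes if the circuit maps $t$ to $t-\widetilde z$. If $\lambda_1(\Gamma_0)>300D^2$, then with probability $1-o(1)$ every trial passes.

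Suppose instead that $\Gamma_0$ contains a vector $v$ with $0<|v|\le1$. The draws $z$ and $z+v$ give the same $t$, so at most one of them passes, whatever the circuit is. The set of $z$ for which both lie in the ball contains a ball of radius $(\gamma-1)/2$. Hence a trial fails with probability at least $\frac12(1-1/\gamma)^k\ge\frac12e^{-k/D}$. Perform $\lceil10e^{k/D}\rceil$ trials, and answer $\lambda_1\le1$ exactly when one fails. The total time is moderate, and \eqref{eq:moderate} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Suppose that an estimator has cost $\cO(n^a)$ and risk $\cO(n^{-\beta})$ with $\beta>0$. By \cite[Theorem 2.5]{mayang}, $\beta<1$. Choosing $n\asymp\varepsilon^{-1/\beta}$ gives risk $\varepsilon$ at cost $\cO(\varepsilon^{-\kappa})$, where $\kappa=a/\beta\ge1$. Theorem \ref{thm:reduction} and (H) force
\[
a/\beta>\min\{c_1,c_0/C_1\}\,D/\log D ,
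\]
which is the upper bound on $\beta(a)$. For $D\ge4$ and $a\le\sqrt D$ we have $a\le D/2$ and $\log(D/a)\ge\frac12\log D$, so the lower bound follows from Theorem \ref{thm:tradeoff}. The last assertion holds because the minimax exponent exceeds $1/2$.
\end{proof}

\begin{remark}\label{rem:sq}
The usual orthogonality argument \cite{bfjkmr} shows, with no hypothesis, that statistical query algorithms miss the factor $\log D$. Such an algorithm sees only $q$ expectations of functions $\Omega\times\bR\to[-1,1]$, each up to an error $\vartheta$.

Let $d\ge2$. In the Gaussian model consider $f_\omega=\tau\cos(2\pi\omega\cdot x)$ for $\omega\in\{1\}\times\{1,\dots,R\}^{d-1}$, where $\tau\asymp R^{-s}$ is chosen by \eqref{eq:cos}. The marginal laws of $X$ and $Y$ do not depend on $\omega$. Let $P$ be their product, and let $1+g_\omega$ be the density of the joint law with respect to $P$. The phases $\omega\cdot X$ modulo $1$ are pairwise independent, so the $g_\omega$ are orthogonal in $L^2(P)$. By Jensen's inequality, the density of $Y$ is at least $e^{-\tau^2/(2\sigma^2)}$ times that of $\cN(0,\sigma^2)$. Hence $\|g_\omega\|^2_{L^2(P)}\le e^{3\tau^2/(2\sigma^2)}-1\le1$ for large $R$.

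By Bessel's inequality, answering all queries according to $P$ is legitimate for all but $q\vartheta^{-2}$ frequencies. The $f_\omega$ are at mutual distance $\tau$. Risk $\varepsilon=\tau^2/16$ therefore requires $q\vartheta^{-2}\gtrsim R^{d-1}\gtrsim\varepsilon^{-D/4}$, whereas the algorithm of Section \ref{sec:upper} has cost $\cO(\varepsilon^{-CD/\log D})$.
\end{remark}

\end{document}
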